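# A Geometric Proof of the Subset Selection Bound for Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

De Hoog and Mattheij proved that a real $m\times n$ matrix of rank $r$ has, whenever $r\le k\le m$, a set of $k$ rows from which the other rows can be recovered with a coefficient matrix of squared Frobenius norm at most $(m-k)r/(k+1-r)$. We give a short proof of this theorem, in the stronger form that bounds each row of coefficients separately. The proof uses the rule "volume equals base times height" and the trace of an orthogonal projector. It needs no update formula for determinants or inverses, no Cauchy–Binet expansion and no reduction to full rank. Some known applications are then recovered.

## 1 Introduction

Suppose that only $k$ of the rows of a matrix $X\in\mathbb R^{m\times n}$ can be kept, where $r=\operatorname{rank}(X)\le k\le m$. One would like a permutation matrix $P$ for which

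$$PX=\begin{bmatrix}A\\ B\end{bmatrix},\qquad A\in\mathbb R^{k\times n},\qquad B=HA,$$

with $H$ small, because the singular values of $A$ are then comparable with those of $X$. The main theorem of de Hoog and Mattheij [5, Theorem 1] states that this can be achieved with

$$\|H\|_F^2\le\frac{(m-k)r}{k+1-r}.$$

Several proofs are known. The original one reduces to the case $r=n$, maximizes $\det(A^TA)$, normalizes by $(A^TA)^{-1/2}$ and expands the determinant of the rank-two update caused by exchanging two rows. A similar calculation is used for optimal designs in [7]. Other proofs remove rows one at a time, or average over subsets weighted by determinants [1, 6].

The shortest earlier proofs that we know of append a discarded row $b^T$ to $A$ and compare the $k+1$ ways of deleting a row again. Mikhalev and Oseledets [8, Lemma 4.1 and Theorem 4.2] do this with a double count based on the Cauchy–Binet formula, followed by a determinant update. Osinsky and Kozyrev [10, Theorem 1] and Fampa and Lee [3, Lemma 8] use two determinant updates, the Sherman–Morrison formula and a sum of leverage scores. These three proofs work at full column rank, and they reach $H$ through the quadratic form $b^T(A^TA)^{-1}b$.

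To see how this algebra can be avoided, consider the case $m=k+1$. The orthogonal projector $Q$ onto $\operatorname{range}(X)^\perp$ has trace $k+1-r$, so some diagonal entry satisfies

$$q_{jj}\ge\frac{k+1-r}{k+1}.$$

Row $j$ of the identity $QX=0$ then expresses row $j$ of $X$ in terms of the others, with small coefficients. For general $m$, we mark each discarded row by adjoining the corresponding coordinate vector to $\operatorname{range}(X)$, and we maximize the volume of the resulting parallelepiped. An exchange of rows now moves a single edge over a fixed base. Only heights need to be compared, and the argument just given applies to every discarded row.

The ingredients have precedents. The equivalence between deleting an observation and adjoining an indicator column is familiar in regression [2]. Bounding the heights of a parallelepiped of maximal volume by a trace is the volumetric argument of Naor and Youssef [9, Lemma 10]. Applied to the projector onto $\operatorname{range}(X)^\perp$, their lemma gives inequality (6) below with $m$ in place of $k+1$. Our trace count also corresponds to the leverage sum in [3, 10], and the row-wise bound itself appears in [8] and within the proof in [5]. The contribution of this note is to combine these ideas so that one projector supplies both the coefficients and their bound. None of the cited results is assumed.

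Section 2 fixes the notation and proves the theorem. For completeness, it also treats the companion result for $k<r$. Section 3 gives three applications.

## 2 The Main Results

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The singular values of a matrix $C$ are $\sigma_1(C)\ge\sigma_2(C)\ge\cdots$, and its Moore–Penrose inverse is $C^+$. Thus $CC^+$ and $C^+C$ are the orthogonal projectors onto the column space and the row space of $C$. The coordinate vectors of $\mathbb R^m$ are $e_1,\dots,e_m$.

Throughout, $X\in\mathbb R^{m\times n}$ has rank $r$ and rows $x_1^T,\dots,x_m^T$, and $1\le k\le m$. Any permutation matrix $P$ gives a splitting

$$PX=\begin{bmatrix}A\\B\end{bmatrix}=\begin{bmatrix}I\\H\end{bmatrix}A+\begin{bmatrix}0\\G\end{bmatrix},\qquad H=BA^+,\quad G=B(I-A^+A),\tag{1}$$

with $A\in\mathbb R^{k\times n}$. When $G=0$, this becomes

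$$PX=\begin{bmatrix}I\\H\end{bmatrix}A.\tag{2}$$

Two elementary facts will be used. The first concerns the volume of the parallelepiped with edges $v_1,\dots,v_p$. This volume does not depend on the order of the edges, and it is positive exactly when they are linearly independent. It equals base times height:

$$\operatorname{vol}(v_1,\dots,v_p)=\operatorname{vol}(v_1,\dots,v_{p-1})\,\|Qv_p\|,\tag{3}$$

where $Q$ is the orthogonal projector onto $\{v_1,\dots,v_{p-1}\}^\perp$, and an empty base has volume $1$.

The second is that an orthogonal projector $Q=(q_{ij})$, being symmetric and idempotent, satisfies

$$\|Qe_j\|^2=\sum_i q_{ji}^2=q_{jj},\qquad \operatorname{tr}Q=\operatorname{rank}Q.\tag{4}$$

**Theorem 1** (de Hoog and Mattheij). *Suppose that $r\le k\le m$. Then $P$ can be chosen so that (2) holds and every row of $H$ has squared norm at most $r/(k+1-r)$. In particular,*

$$\|H\|_F^2\le\frac{(m-k)r}{k+1-r}.$$

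*Proof.* We may assume $k<m$. To a fixed basis of $\operatorname{range}(X)$ adjoin $m-k$ coordinate vectors $e_i$, $i\in J$, chosen so that the resulting parallelepiped has the largest possible volume. This volume is positive, since the basis can be completed to a basis of $\mathbb R^m$ by $m-r\ge m-k$ coordinate vectors. Let $B$ consist of the rows of $X$ indexed by $J$, and $A$ of the other $k$ rows.

Fix $j\in J$, and take as base the face spanned by all the edges except $e_j$. The projector $Q$ onto the orthogonal complement of this base satisfies

$$QX=0,\qquad Qe_i=0\quad(i\in J\setminus\{j\}),\qquad \operatorname{tr}Q=m-(r+m-k-1)=k+1-r.\tag{5}$$

For $i\notin J$, replacing the edge $e_j$ by $e_i$ cannot increase the volume. Hence $q_{ii}\le q_{jj}$ by (3) and (4), and so

$$k+1-r=q_{jj}+\sum_{i\notin J}q_{ii}\le(k+1)\,q_{jj}.\tag{6}$$

In particular $q_{jj}>0$. By (5), row $j$ of $QX=0$ can be written as

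$$x_j=-\sum_{i\notin J}\frac{q_{ji}}{q_{jj}}\,x_i,$$

and by (4) and (6) the coefficients satisfy

$$\sum_{i\notin J}\frac{q_{ji}^2}{q_{jj}^2}=\frac{q_{jj}-q_{jj}^2}{q_{jj}^2}=\frac1{q_{jj}}-1\le\frac{r}{k+1-r}.$$

Thus $B=CA$ for a matrix $C$ whose rows obey the stated bound. It follows that $G=0$ and $H=C(AA^+)$. The rows of $H$ are orthogonal projections of the rows of $C$, so they obey the bound as well. ∎

The bound is attained for every $m$ and $k$ when $X$ is a column of ones, since all entries of $H$ then equal $1/k$.

When $r=n$, the rows selected here are the same as in [5]. Take the columns of $X$ as the basis, and clear their entries in the rows $J$ by subtracting multiples of the edges $e_i$, $i\in J$. This shows that the squared volume is $\det(A^TA)$. The proof does not need this identification.

The singular value estimates follow in the usual way.

**Corollary 1.** *Suppose that $r\le k\le m$, and let $P$ be as in Theorem 1. Then*

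$$\sigma_i^2(A)\le\sigma_i^2(X)\le\Bigl(1+\frac{(m-k)r}{k+1-r}\Bigr)\sigma_i^2(A),\qquad i=1,\dots,r.$$

*Proof.* By (2), $\|Xv\|^2=\|Av\|^2+\|HAv\|^2$ for every $v\in\mathbb R^n$. This lies between $\|Av\|^2$ and $(1+\|H\|_F^2)\|Av\|^2$, and the Courant–Fischer principle gives the result. ∎

Comparing heights also gives the result of [5] for fewer than $r$ rows. The exchange inequality below is the one used in [5] and by Gu and Eisenstat [4]. We only read it off from (3).

**Theorem 2** (de Hoog and Mattheij). *Suppose that $k<r$. Then $P$ can be chosen so that, in (1), $A$ has rank $k$ and*

$$\|H\|_F^2+\|A^+\|_F^2\,\|G\|_F^2\le k(m-k).$$

*Proof.* Let $A$ consist of $k$ rows $a_1^T,\dots,a_k^T$ of $X$ spanning the largest possible volume. They are independent, so $AA^+=I$. The $i$th column $c_i$ of $A^+$ therefore satisfies $a_i^Tc_i=1$ and $a_l^Tc_i=0$ for $l\ne i$. It also lies in the row space of $A$. Consequently the orthogonal projector onto $\{a_l:l\ne i\}^\perp$ is

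$$Q=\frac{c_ic_i^T}{\|c_i\|^2}+(I-A^+A),$$

where the two terms have orthogonal ranges.

Let $b_j^T$ and $g_j^T$ be the $j$th rows of $B$ and $G$, and note that $h_{ji}=b_j^Tc_i$. By (3) and maximality, $\|Qb_j\|^2\le\|Qa_i\|^2=\|c_i\|^{-2}$. Multiplying by $\|c_i\|^2$ gives

$$h_{ji}^2+\|c_i\|^2\|g_j\|^2\le1.$$

Adding these $k(m-k)$ inequalities completes the proof. ∎

**Corollary 2.** *Suppose that $k<r$, and let $P$ be as in Theorem 2. Then*

$$\sigma_i^2(A)\le\sigma_i^2(X)\le\bigl(1+k(m-k)\bigr)\sigma_i^2(A),\qquad i=1,\dots,k.$$

*Proof.* The first inequality holds because $A$ is a submatrix of $X$. Since $AG^T=0$, equation (1) gives

$$PXX^TP^T=\begin{bmatrix}I\\H\end{bmatrix}AA^T\begin{bmatrix}I\\H\end{bmatrix}^T+\begin{bmatrix}0&0\\0&GG^T\end{bmatrix}.$$

By the Courant–Fischer principle, $\sigma_i^2(X)\le(1+\|H\|_F^2)\sigma_i^2(A)+\|G\|_F^2$. Now use $1\le\sigma_i^2(A)\|A^+\|_F^2$ in the last term and apply Theorem 2. ∎

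## 3 Some Applications

The first two applications come from [5]. Consider first a linear model with design matrix $X$ of rank $n$ and uncorrelated errors of mean zero and variance $\beta^2$. Suppose that it is fitted by least squares using only the observations in $A$, where $A$ also has rank $n$. The expected squared error is then $\beta^2\|A^+\|_F^2$ for the parameter vector and $\beta^2\|XA^+\|_F^2$ for the vector of all $m$ mean responses.

**Lemma 1.** *If $r=n\le k\le m$ and $P$ is as in Theorem 1, then*

$$\sigma_n^2(X)\,\|A^+\|_F^2\le\|XA^+\|_F^2\le\frac{n(m+1-n)}{k+1-n}.$$

*Proof.* For the first inequality, apply $\|Xv\|\ge\sigma_n(X)\|v\|$ to each column of $A^+$. For the second, the two blocks of $PXA^+$ are $AA^+$ and $H$. Hence $\|XA^+\|_F^2=n+\|H\|_F^2$, and Theorem 1 applies. ∎

The second application is to sparse solutions of an underdetermined system.

**Lemma 2.** *If $r\le k\le m$ and $X^Ty=f$, then the system $X^Tz=f$ has a solution with at most $k$ non-zero entries and*

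$$\|z\|^2\le\Bigl(1+\frac{(m-k)r}{k+1-r}\Bigr)\|y\|^2.$$

*Proof.* Take $P$ from Theorem 1 and put $w=[\,I\;\;H^T\,]Py$. Then $A^Tw=f$ by (2), and $\|w\|^2\le(1+\|H\|_F^2)\|y\|^2$. Let $Pz$ be $w$ followed by $m-k$ zeros. ∎

Finally, exchange algorithms stop when no single exchange improves the volume by more than a prescribed factor. The proof of Theorem 1 compares only single exchanges, so it also gives the known guarantee for such algorithms [3, 10].

**Lemma 3.** *Let $r\le k<m$ and $\gamma\ge1$. Suppose that a set $J$ of $m-k$ indices gives positive volume in the construction of Theorem 1, and that no exchange of one index multiplies this volume by more than $\gamma$. If $B$ consists of the rows indexed by $J$, then (2) holds and every row of $H$ has squared norm at most*

$$\frac{r+(\gamma^2-1)k}{k+1-r}.$$

*Proof.* In the proof of Theorem 1 we now have $q_{ii}\le\gamma^2q_{jj}$ for $i\notin J$, so (6) becomes $k+1-r\le(1+\gamma^2k)q_{jj}$. Hence $1/q_{jj}-1$ is at most the stated quantity, and the rest of that proof is unchanged. ∎
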